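\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}[section]

\newcommand{\bp}{\bm{p}}
\newcommand{\bn}{\bm{n}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bN}{\bm{N}}
\newcommand{\bS}{\bm{S}}
\newcommand{\bd}{\bm{\delta}}
\newcommand{\hp}{\hat{\bm{p}}}
\newcommand{\tp}{\tilde{\bm{p}}}
\newcommand{\cp}{\check{\bm{p}}}

\begin{document}

\begin{center}
\textbf{Conditioning on the Sample Sizes Can Halve the Mean Squared Error\\ in Response-Adaptive Allocation Designs}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The treatment sample sizes of a response-adaptive design are not ancillary, and conditioning on them is generally expected to cost precision. Lane (2019) found small-sample exceptions by computation. It is shown here that the reversal can be a first-order effect on the whole parameter space. In the standard success driven design, with any number of treatments, the mean squared error of the unconditional maximum likelihood estimate is asymptotically twice that of the conditional one. This holds for all success probabilities, uniformly on compact sets. The conditional estimate is locally asymptotically minimax, and a closed-form estimate matches it. The ratio tends to one if the initial urn is made heavier and to infinity if it is made lighter. Finally, the largest possible improvement over all designs is determined. If each treatment is guaranteed $b\le n^{1/4}$ of the $n$ subjects, the best factor by which any estimate can beat the unconditional one throughout a box of parameters is $1+\Theta\{\log^2 n/(b+\log n)\}$. The conditional estimate attains this order.
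\end{abstract}

\section{Introduction}

In a response-adaptive clinical trial the outcomes of earlier subjects influence the treatments given to later ones. With binary responses the likelihood does not register this adaptation [\citet{Ford}]. The unconditional maximum likelihood estimate (UMLE) of a success probability is therefore the observed proportion of successes, whatever the design. One may instead maximize the likelihood given the numbers of subjects on each treatment. The resulting conditional maximum likelihood estimate (CMLE) does depend on the design.

The usual advice is not to condition. The sample sizes carry information about the success probabilities, and the conditional likelihood discards it [\citet{Wei}, \citet{RL}]. \citet{Lane} challenged this advice with exact computations for trials of 25 and 50 subjects. The evidence was strongest for the success driven design (SDD) of \citet{DFL}, where the CMLE had the smaller variance when both success probabilities were at least $0.5$ and the larger variance otherwise. Gains on part of the parameter space were also found for the randomized play the winner (RPW) rule and for a Neyman allocation design (NAD). Such computations cannot tell whether conditioning offers a real gain in efficiency, since any shrinkage estimate wins for some parameter values at small sample sizes.

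This paper shows that the gain is real. For the SDD$(1,1)$ used in Lane's study,
\[
\frac{E_{\bp}\|\mathrm{UMLE}-\bp\|^2}{E_{\bp}\|\mathrm{CMLE}-\bp\|^2}\longrightarrow 2
\qquad\text{for every }\bp\in(0,1)^K,
\]
and no estimate improves on the CMLE to first order, even on shrinking neighborhoods. Thus the UMLE has mean squared error efficiency exactly one half, and conditioning on a non-ancillary statistic restores full efficiency. The extent of the phenomenon over all designs is also found. The UMLE can be beaten throughout a box of parameters by a factor of order $\log n$ and by no more. A guaranteed sample size per treatment rules out every such first-order gain exactly when it is of larger order than $\log^2 n$. It follows that, of Lane's three designs, only the SDD admits one.

The closest earlier analysis is that of \citet{CI}, who approximated the bias and variance of the UMLE in urn designs by a continuous-time embedding and considered bias corrections. \citet{BT} studied bias and unbiased estimation for general allocation rules. For two-color randomly reinforced urns, which include the SDD, \citet{MF} obtained the growth rates of the sample sizes and the asymptotic normality of the studentized UMLE. The loss found here does not show in that limit law. \citet{SRR} bounded the risk of sample means under arbitrary adaptive sampling. \citet{Marschner} and \citet{TF} studied the division of information between the realized design and the conditional model, and \citet{CA} derived optimal conditional procedures for batched experiments. None of these works shows a conditional estimate to dominate the UMLE to first order. The classical tools used below are the embedding of \citet{AK}, the order statistic property of birth processes [\citet{NR}] and the van Trees inequality [\citet{GL}].

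Section \ref{sec:pre} gives the notation. Section \ref{sec:mse} contains the results for the SDD, and Section \ref{sec:gen} the result for arbitrary designs. All proofs are in the appendices.

\section{Preliminaries}\label{sec:pre}

Treatments $k=1,\dots,K$ have success probabilities $p_k\in(0,1)$, and $q_k=1-p_k$. Among the first $i$ subjects, $N_k(i)$ receive treatment $k$ and $S_k(i)$ of these are successes. The final counts are written $\bN=(N_k)$ and $\bS=(S_k)$. The word design refers to any allocation rule satisfying the following.

\begin{condition}\label{C1}\mbox{}
\begin{enumerate}
\item The number of subjects $n$ and the number of treatments $K\ge2$ are not random.
\item Given the past, the distribution of the next assignment is free of $\bp$.
\item Given the past and an assignment to treatment $k$, a success occurs with probability $p_k$.
\end{enumerate}
\end{condition}

Under Condition \ref{C1} there is a function $v$, free of $\bp$, such that
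\begin{equation}\label{eq:lik}
P_{\bp}\{\bS=\bs,\bN=\bn\}=v(\bs,\bn)\prod_k p_k^{s_k}q_k^{n_k-s_k}.
\end{equation}
Put $f(\bp;\bn)=P_{\bp}\{\bN=\bn\}$. Up to constants, the unconditional and conditional log-likelihoods are
\[
\ell(\bp)=\sum_k\{S_k\log p_k+(N_k-S_k)\log q_k\},\qquad \ell_c(\bp)=\ell(\bp)-\log f(\bp;\bN).
\]
The conditional model is an exponential family, so $\ell_c$ is concave in the logits of the $p_k$.

The UMLE $\hp$ has components $S_k/N_k$, with any value in $[0,1]$ if $N_k=0$. The CMLE $\tp$ is a maximizer of $\ell_c$ over $(0,1)^K$. If there is none, it is any limit point in $[0,1]^K$ of a maximizing sequence. No outcomes are excluded. An estimate $\bd$ takes values in $[0,1]^K$ and has risk
\[
R_{\bp}(\bd)=E_{\bp}\|\bd-\bp\|^2 .
\]
Throughout,
\[
L=\log n,\qquad p_-=\min_k p_k,\qquad q_-=1-p_-,\qquad p_+=\max_kp_k,\qquad \gamma=p_-/p_+ .
\]
The notation $x\sim y$ means $x/y\to1$ as $n\to\infty$, and $x\asymp y$ means that $x/y$ is bounded away from $0$ and $\infty$.

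\subsection{Illustrative Examples}

The SDD$(\alpha,\beta)$, also called the randomized P\'olya urn, starts with $\alpha>0$ balls for each treatment. Subjects are assigned by drawing with replacement, and each success adds $\beta>0$ balls of the type drawn. With $a=\alpha/\beta$, subject $i+1$ receives treatment $k$ with probability
\[
\frac{a+S_k(i)}{Ka+\sum_jS_j(i)} .
\]
The standard choice is $a=1$.

The other two designs of \citet{Lane} have $K=2$. The RPW rule is the same urn, except that a failure adds $\beta$ balls of the opposite type. The NAD assigns treatment $k$ with probability proportional to $\{x_k(1-x_k)\}^{1/2}$, where $x_k=\{S_k(i)+1/2\}/\{N_k(i)+1\}$.

\section{Mean Squared Error}\label{sec:mse}

This section concerns the SDD. A closed-form companion of the CMLE is introduced first. The risks of the three estimates are then compared with each other and with a lower bound.

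\subsection{A Closed-Form Estimate}

Computing the CMLE requires the exact distribution of $(\bS,\bN)$. The following estimate does not. Let $J$ be a treatment with the largest sample size and put $\hat t=L(N_J+1)/(S_J+1)$. Define $\check p_k$ as the maximizer over $x\in[0,1]$ of $x^{S_k}(1-x)^{N_k-S_k}e^{a\hat tx}$, that is,
\begin{equation}\label{eq:check}
\check p_k=\frac{a\hat t-N_k+\sqrt{(a\hat t-N_k)^2+4a\hat tS_k}}{2a\hat t}.
\end{equation}
The exponential factor stands in for $1/f$ in trials where treatment $k$ was seldom used. In other trials it has little effect.

\subsection{Relative Mean Squared Error}

Let $\varepsilon=\sum_kP_{\bp}\{S_k=0\}$ be the expected number of treatments that end the trial without a success.

\begin{theorem}\label{thm:main}
For the SDD the following hold uniformly for $\bp$ in any compact subset of $(0,1)^K$.
\begin{enumerate}
\item[(i)] If $a>1$, then $R_{\bp}(\hp)\sim R_{\bp}(\tp)\sim R_{\bp}(\cp)\asymp n^{-\gamma}$.
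\item[(ii)] If $a=1$, then
\[
R_{\bp}(\hp)\sim2\gamma p_-^2q_-\,L\,\varepsilon,\qquad
R_{\bp}(\tp)\sim R_{\bp}(\cp)\sim\gamma p_-^2q_-\,L\,\varepsilon .
\]
\item[(iii)] If $a<1$, then $R_{\bp}(\tp)=O(L^{2a/3}\varepsilon)$ and
\[
R_{\bp}(\hp)\sim\Gamma(2-a)\,p_-^2(a\gamma q_-L)^{a}\,\varepsilon,\qquad
R_{\bp}(\cp)\sim\Gamma(1-a)\,p_-^2q_-(a\gamma p_-L)^{a-1}\,\varepsilon .
\]
\end{enumerate}
In (ii) and (iii), $\varepsilon\asymp n^{-a\gamma}$. More precisely, for fixed $\bp$,
\begin{equation}\label{eq:eps}
\varepsilon\sim r_-\frac{\Gamma(ar_++a\gamma)}{\Gamma(ar_+)}(np_+)^{-a\gamma},
\end{equation}
where $r_-=\#\{k:p_k=p_-\}$ and $r_+=\min(\#\{k:p_k=p_+\},K-1)$.
\end{theorem}

In particular, at every $\bp$,
\begin{equation}\label{eq:ratio}
\frac{R_{\bp}(\hp)}{R_{\bp}(\tp)}\longrightarrow
\begin{cases}1,&\alpha>\beta,\\ 2,&\alpha=\beta,\\ \infty,&\alpha<\beta,\end{cases}
\end{equation}
and for $\alpha<\beta$,
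\begin{equation}\label{eq:log}
\frac{R_{\bp}(\hp)}{R_{\bp}(\cp)}\sim a(1-a)\gamma\Big(\frac{p_-}{q_-}\Big)^{1-a}\log n .
\end{equation}

Three complements are verified at the end of Appendix \ref{app:main}. The limits \eqref{eq:ratio} also hold for Lane's relative variance, $\mathrm{Tr}\,\mathrm{Var}[\hp]/\mathrm{Tr}\,E\{\mathrm{Var}[\tp\mid\bN]\}$. For $K=2$ they hold for the mean squared errors of the estimated treatment difference. Lastly, for $a\le1$ the posterior mean under fixed independent beta priors has the same first-order risk as the UMLE, so adding pseudo-counts does not repair the loss.

The factor two has a simple informal explanation. In continuous time the trial lasts about $t=L/p_+$. A treatment with success probability $p$ is drawn at rate at least $a$ throughout. If it ends with few successes, it has collected about $aqt$ failures beyond those that normally accompany its successes. With $j$ successes its UMLE is then near $pj/(j+apqt)$. For $a=1$ all $j$ up to about $e^{pt}$ are roughly equally likely. Summed over $j$, the squared biases and the ordinary sampling variances are
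\[
\sum_j\Big(\frac{p\cdot pqt}{j+pqt}\Big)^2\approx p^3qt,\qquad \sum_{j\le e^{pt}}\frac{p^2q}{j}\approx p^3qt .
\]
The UMLE pays both. Conditioning removes the first and, to first order, leaves the second unchanged.

\subsubsection{Examples}

Take $K=2$ and $\alpha=\beta$. If $p_1=p_2=p$, then
\[
R_{\bp}(\hp)\sim4pq\,\frac{\log n}{n},\qquad R_{\bp}(\tp)\sim2pq\,\frac{\log n}{n}.
\]
If $p_1<p_2$, then $R_{\bp}(\tp)\sim\gamma\,\Gamma(1+\gamma)\,p_1^2q_1(np_2)^{-\gamma}\log n$, and the UMLE again has twice this risk. The relative variances in Table 1 of \citet{Lane}, computed without boundary outcomes, range from $0.69$ to $1.31$ at $n=50$. The leading terms above exceed the neglected ones only by logarithmic factors, so the limit should not be expected to be accurate at such sample sizes.

\subsection{Efficiency of the Conditional Estimate}

It might be thought that the information in $\bN$ could be put to use to improve on the CMLE. To first order it cannot. Let $Q_n(\bp)=\{\bp':\|\bp'-\bp\|_\infty\le L^{-3}\}$.

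\begin{theorem}\label{thm:minimax}
For the SDD with $a\ge1$, uniformly for $\bp$ in compact subsets of $(0,1)^K$,
\[
\inf_{\bd}\ \sup_{\bp'\in Q_n(\bp)}\frac{R_{\bp'}(\bd)}{R_{\bp'}(\tp)}\longrightarrow1,
\]
where the infimum is over all estimates.
\end{theorem}

For the standard SDD, therefore, the CMLE and the estimate \eqref{eq:check} are efficient, and the UMLE has efficiency $1/2$.

\section{General Designs}\label{sec:gen}

Fix a closed box $B\subset(0,1)^K$ with nonempty interior. Let $\mathcal D_n(b)$ be the class of designs for which
\[
P_{\bp}\{\min\nolimits_kN_k<b\}\le n^{-2}\qquad\text{for all }\bp\in B .
\]
It contains every design with a burn-in of $b$ subjects per treatment, and $\mathcal D_n(0)$ contains all designs. The largest uniform gains over the UMLE, by the CMLE and by an arbitrary estimate, are
\[
\tilde G_n(b)=\sup_{\mathcal D_n(b)}\ \inf_{\bp\in B}\frac{R_{\bp}(\hp)}{R_{\bp}(\tp)},\qquad
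G_n(b)=\sup_{\mathcal D_n(b)}\ \sup_{\bd}\ \inf_{\bp\in B}\frac{R_{\bp}(\hp)}{R_{\bp}(\bd)} .
\]
Here $\bd$ may depend on the design and on $B$.

\begin{theorem}\label{thm:general}
There are constants $c,C>0$, depending only on $B$, such that for all large $n$ and all $0\le b\le n^{1/4}$,
\[
1+\frac{c\log^2n}{b+\log n}\ \le\ \tilde G_n(b)\ \le\ G_n(b)\ \le\ 1+\frac{C\log^2n}{b+\log n}.
\]
\end{theorem}

With $b=0$ the theorem says that no design allows a uniform gain of larger order than $\log n$. By \eqref{eq:log}, the SDD with $\alpha<\beta$ reaches this order. In that design no estimate can therefore improve on $\cp$ throughout $B$ by more than a constant factor.

At the other end, $G_n(b)\to1$ if and only if $b/\log^2n\to\infty$. This settles the other two examples. Under the RPW rule each response adds balls of a given type with probability bounded below. Hence, outside an exponentially unlikely event, both allocation probabilities are bounded below during the second half of the trial. Under the NAD they are always at least $1/(2\sqrt n)$. Both designs thus lie in $\mathcal D_n(n^{1/4})$ for large $n$. The gains that \citet{Lane} observed for them cannot persist as a first-order gain in mean squared error throughout any box.

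\section{Discussion}

The argument against conditioning compares expected informations, which are governed by $E[N_k]$. Mean squared error is governed by negative moments of $N_k$. When these are dominated by rare trials in which a treatment is starved of subjects, the risk varies very rapidly with $\bp$, and the usual link between information and risk breaks down. Theorems \ref{thm:main} and \ref{thm:minimax} show that in the standard SDD the conditional likelihood supplies exactly the correction that is then needed.

The gain is protection against those trials. In a typical large trial the three estimates agree to first order, and no claim is made here about the lengths of confidence intervals. For $\alpha<\beta$ only an upper bound on the risk of the CMLE has been obtained.

Nor is conditioning safe in every design. Under the deterministic play-the-winner rule of \citet{Zelen} the difference of the two failure counts takes only two values. Given $\bN$, the observed $\bS$ is then always on the boundary of the convex hull of its support, and $\tp$ is on the boundary of the square. The general consistency statement in Theorem 3 of \citet{Lane} therefore needs further hypotheses. It is not used here.

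\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Fix $\eta>0$ and let $\bp\in[\eta,1-\eta]^K$. Auxiliary values $\bp'$ lie in $[\eta/2,1-\eta/2]^K$, and all estimates are uniform over this larger cube. Positive constants $c,C$ depend only on $a,K,\eta$, and $n$ is large. A bound involving an exponent $h$ holds for every fixed $h>0$, with a constant that may depend on $h$. The notation $E[X;F]$ means $E[X1_F]$.

\subsection{Continuous Time}

Let $(S_k[t],N_k[t])$, $t\ge0$, be independent processes started at $(0,0)$. Treatment $k$ is drawn at rate $a+S_k[t]$. A draw increases $N_k[t]$ by one and, with probability $p_k$, also increases $S_k[t]$ by one. The jump chain is the SDD [\citet{AK}]. Thus $(\bS,\bN)=(\bS[\tau],\bN[\tau])$, where $\tau$ is the time of the $n$th draw. Write $Y_k(m)$ for the number of successes in the first $m$ draws of treatment $k$; it is binomial$(m,p_k)$. The index $k$ is dropped when one treatment is considered.

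\begin{lemma}\label{lem:yule}
(a) With $\kappa_j=\Gamma(a+j)/\{\Gamma(a)j!\}$, which satisfies $\kappa_j\sim j^{a-1}/\Gamma(a)$ as $j\to\infty$,
\[
P\{S[t]=j\}=\kappa_je^{-apt}(1-e^{-pt})^j .
\]
Moreover $P\{S[t]\le m\}\le C(m+1)^ae^{-apt}$ and $P\{S[t]\ge xe^{pt}\}\le 2^ae^{-x/3}$.

(b) Given $S[t]=j$, the variable $N[t]$ is distributed as $V_j=\Pi+\xi_1+\dots+\xi_j$. The terms are independent and $\Pi$ is Poisson$(aqt)$. Each $\xi_i$ has the law of a geometric$(p)$ variable on $\{1,2,\dots\}$ conditioned on an event of probability $1-e^{-pt}$. For $t\ge1$, $E\xi_i=1/p+O(te^{-pt})$ and $\mathrm{Var}\,\xi_i=q/p^2+O(t^2e^{-pt})$.
\end{lemma}

\noindent\emph{Proof.} The density of having exactly $j$ successes, at times $t_1<\dots<t_j$ in $[0,t]$, is
\[
j!\,\kappa_j\,p^j\exp\Big\{-apt-p\sum_i(t-t_i)\Big\}.
\]
Integration gives the formula in (a), and summation gives the first bound. The second follows from $E(1+e^{-pt}/2)^{S[t]}\le2^a$.

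The density also shows that, given $S[t]=j$, the unordered values $U_i=t-t_i$ are independent exponential variables of rate $p$ conditioned on $U_i\le t$. Given these, the number of failures is Poisson with mean $q(at+\sum U_i)$. Take $\xi_i-1$ to be Poisson$(qU_i)$. Without the conditioning on $U_i\le t$, $\xi_i$ would be geometric$(p)$. The moments follow from those of $U_i$. \hfill$\square$

\medskip
For a nonempty set $\mathcal A$ of treatments let $\sigma(\mathcal A,r)$ be the time of the $r$th draw from $\mathcal A$, and let $p_{\mathcal A}=\max_{k\in\mathcal A}p_k$.

\begin{lemma}\label{lem:clock}
For $n/2\le r\le2n$ and $u\ge0$, the variable $D=\sigma(\mathcal A,r)-L/p_{\mathcal A}$ satisfies $P\{D>u\}\le Ce^{-cu}$ and $P\{D\le-u\}=O(e^{-hu})$.
\end{lemma}

\noindent\emph{Proof.} If $D>u$, the best treatment in $\mathcal A$ has fewer than $2n$ successes at time $L/p_{\mathcal A}+u$. Apply Lemma \ref{lem:yule}(a). If $D\le-u$, then $t=L/p_{\mathcal A}-u\ge0$. Outside an event of probability $e^{-cn}$, the first $r$ draws from $\mathcal A$ give at least $cn$ successes, so $S_k[t]\ge cn/K$ for some $k\in\mathcal A$. This has probability at most $C\exp(-ce^{p_{\mathcal A}u})$. Since $u\le CL$, both terms are $O(e^{-hu})$. \hfill$\square$

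\medskip
Put $A=K+2+2/\eta$. By Lemma \ref{lem:clock} one can fix $C_0\ge4/\eta$ so that each of these times lies in
\[
I=[L/2,\,C_0L]
\]
with probability $1-O(n^{-A})$.

Let $\sigma_{k,r}$ be the time of the $r$th draw from the treatments other than $k$. It is independent of the $k$th process. Put
\[
\sigma_k=\sigma_{k,n},\qquad \mu_k=Ee^{-ap_k\sigma_k},\qquad \gamma_k=p_k/\max_{i\ne k}p_i .
\]
Then $\tau\le\sigma_k$ and $\min_k\gamma_k=\gamma$. For $n/2\le r\le n$, Lemma \ref{lem:clock} gives
\begin{equation}\label{eq:mu}
Ee^{-ap_k\sigma_{k,r}}\asymp n^{-a\gamma_k},\qquad Ee^{-2ap_k\sigma_{k,r}}\le Cn^{-2a\gamma_k}.
\end{equation}
For integers $0\le m<n$,
\begin{equation}\label{eq:dual}
\{N_k\le m\}=\{N_k[\sigma_{k,n-m}]\le m\}.
\end{equation}
Combining this with Lemma \ref{lem:yule}(a) and \eqref{eq:mu} yields
\begin{equation}\label{eq:tail}
P\{N_k\le m\}\le C(m+1)^an^{-a\gamma}
\end{equation}
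for $m\le n/2$. For larger $m$ the bound is trivial.

The next lemma is a local limit theorem with relative error. Let $g(w)=w^ae^{-w}/\Gamma(a)$.

\begin{lemma}\label{lem:llt}
Uniformly for $t\in I$ and $L^8\le m\le n$, with $w=pme^{-pt}$,
\begin{align*}
P\{N[t]=m\}&=\{1+o(1)\}\,g(w)/m+O(n^{-h}),\\
E\big[a+S[t];\,N[t]=m\big]&=\{1+o(1)\}\,p\,g(w)+O(n^{-h}).
\end{align*}
\end{lemma}

\noindent\emph{Proof.} Let $\mathcal J=\{j:|j-pm|\le L\sqrt m\}$, so that $j=pm\{1+O(L^{-3})\}$ on $\mathcal J$. By Hoeffding's inequality for $Y(m)$,
\[
P\{N[t]=m,\ S[t]\notin\mathcal J\}\le2e^{-2L^2}.
\]
The second formula therefore follows from the first. For the first it suffices to evaluate
\[
\sum_{j\in\mathcal J}P\{S[t]=j\}P\{V_j=m\}.
\]
If $w>L^2$, this sum and $g(w)$ are both $O(n^{-h})$ by Lemma \ref{lem:yule}(a). If $w\le L^2$, the same lemma gives $P\{S[t]=j\}\sim g(w)/(pm)$ on $\mathcal J$. It remains to show that $\sum_{j\in\mathcal J}P\{V_j=m\}=p+o(1)$.

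At the two ends of $\mathcal J$ we have $EV_j=j/p+O(L^3)$ and $\mathrm{Var}\,V_j=O(m)$, while $L\sqrt m\ge L^5$. By Chebyshev's inequality, the strictly increasing sequence $(V_j)$ visits $m$ at an index outside $\mathcal J$ with probability $o(1)$. So it is enough to find the probability that it visits $m$ at all.

Let $y=\lceil L^2\rceil$. With probability $1-o(1)$ we have $\Pi<m-y$ and $\xi_1,\dots,\xi_m<y$, and then the sequence enters $[m-y,m-1]$. The $y$ increments after the first entrance can be coupled with independent geometric$(p)$ variables, with failure probability at most $ye^{-pt}=o(1)$. A walk with such increments visits any given later integer with probability exactly $p$. \hfill$\square$

\medskip
A state with $n$ draws and success counts $\bs$ is left at rate $Ka+\sum s_k$, and it is left at the time of draw $n+1$. That time is in $I$ with probability $1-O(n^{-A})$. Integrating over it and using independence gives
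\begin{equation}\label{eq:occ}
f(\bp;\bn)=\int_I\sum_kE\big[a+S_k[t];\,N_k[t]=n_k\big]\prod_{i\ne k}P\{N_i[t]=n_i\}\,dt+O(n^{-A}),
\end{equation}
where the remainder is nonnegative.

\subsection{Regular Sample Sizes}

Call $\bn$ \emph{regular} for $\bp$ if $\min_kn_k\ge L^8$ and $f(\bp;\bn)\ge n^{-K-1}$. There are at most $(n+1)^{K-1}$ values of $\bN$, so the second requirement fails with probability $O(n^{-2})$. With \eqref{eq:tail},
\begin{equation}\label{eq:irr}
P\{\bN\text{ is not regular}\}\le CL^{8a}n^{-a\gamma}+Cn^{-2}.
\end{equation}

\begin{lemma}\label{lem:reg}
The following hold uniformly over $\bn$ regular for $\bp$.

(a) $f(\bp';\bn)\sim f(\bp;\bn)$ whenever $\|\bp'-\bp\|_\infty\le2L^{-3}$.

(b) Under any $\bp'\in Q_n(\bp)$, given $\bN=\bn$, the vector with components $Z_k=(S_k-n_kp_k')/(n_kp_k'q_k')^{1/2}$ has mean tending to zero and covariance matrix tending to the identity.

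(c) For $\bd=\tp$ and $\bd=\cp$, $E_{\bp}[\|\bd-\hp\|^2\mid\bN=\bn]=o(1/\min_kn_k)$.
\end{lemma}

\noindent\emph{Proof.} (a) By Lemma \ref{lem:llt} and \eqref{eq:occ}, $f(\bp';\bn)=\{1+o(1)\}H(\bp')+O(n^{-A})$, where
\[
H(\bp')=\frac{\sum_kp_k'n_k}{\prod_kn_k}\int_I\prod_kg\big(p_k'n_ke^{-p_k't}\big)\,dt .
\]
Replacing $\bp$ by $\bp'$ multiplies each argument $w$ of $g$ by $1+O(L^{-2})$. If $w\le L^{3/2}$, this multiplies $g(w)$ by $1+o(1)$. Otherwise both values of $g$ are $O(n^{-h})$. Hence $f(\bp';\bn)=\{1+o(1)\}f(\bp;\bn)+O(n^{-A})$. Regularity absorbs the last term.

(b) Fix $\bm u\in\mathbb R^K$ and define $\bp''$ by $\operatorname{logit}p_k''=\operatorname{logit}p_k'+u_k/(n_kp_k'q_k')^{1/2}$. Then $\|\bp''-\bp'\|=O(L^{-4})$. By \eqref{eq:lik}, the conditional moment generating function of $\bm Z$ at $\bm u$ equals $f(\bp'';\bn)/f(\bp';\bn)$ times that of independent standardized binomial$(n_k,p_k')$ variables. By (a) it tends to $e^{\|\bm u\|^2/2}$. Convergence for every $\bm u$ implies convergence of moments.

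(c) By Hoeffding's inequality for the $Y_k(n_k)$, the event $\|\hp-\bp\|_\infty>L^{-3}$ has conditional probability at most $2Kn^{K+1}e^{-2L^2}=o(1/n)$. Work outside it. Then $\hat t\le CL$, and \eqref{eq:check} gives
\begin{equation}\label{eq:close}
|\check p_k-\hat p_k|=a\hat t\,\check p_k(1-\check p_k)/N_k\le CL/N_k ,
\end{equation}
which is $o(n_k^{-1/2})$.

For the CMLE, let $\zeta_n\to0$ be a positive bound on $|\log f(\bp';\bn)-\log f(\bp;\bn)|$ in (a). Pinsker's inequality gives
\begin{equation}\label{eq:pinsker}
\ell(\bp')\le\ell(\hp)-2\sum_kn_k(p_k'-\hat p_k)^2 .
\end{equation}
On the ellipsoid $\sum n_k(p_k'-\hat p_k)^2=2\zeta_n$, which is within the range of (a), it follows that $\ell_c(\bp')\le\ell_c(\hp)-2\zeta_n$. By concavity in the logits, a maximizer of $\ell_c$ exists and every maximizer is inside the ellipsoid. \hfill$\square$

\medskip
Parts (b) and (c) show that, for each $\bd\in\{\hp,\tp,\cp\}$,
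\begin{equation}\label{eq:rho}
E\big[\|\bd-\bp\|^2;\,\bN\text{ regular}\big]\sim\rho(\bp):=E\Big[\sum_k\frac{p_kq_k}{N_k};\,\bN\text{ regular}\Big].
\end{equation}

\begin{lemma}\label{lem:rho}
If $a>1$, then $\rho\asymp n^{-\gamma}$. If $a<1$, then $\rho=O(L^{8(a-1)}n^{-a\gamma})$. If $a=1$, then $\rho\sim\gamma L\sum_kp_k^2q_k\mu_k$.
\end{lemma}

\noindent\emph{Proof.} Both upper bounds follow from \eqref{eq:tail} and the identity
\begin{equation}\label{eq:abel}
E[N_k^{-1};\,N_k\ge L^8]=\sum_{m\ge L^8}\frac{P\{L^8\le N_k\le m\}}{m(m+1)},
\end{equation}
on bounding the probability by one for $m>n^\gamma$ when $a>1$. For the lower bound take $p_k=p_-$. We have $N_k\le N_k[\sigma_k]$ and $EN_k[t]=a(e^{p_kt}-1)/p_k$. Lemma \ref{lem:clock} and Markov's inequality give $P\{N_k\le Cn^\gamma\}\ge1/2$ for large $C$. With \eqref{eq:irr} this yields $\rho\ge cn^{-\gamma}$.

Let $a=1$. By \eqref{eq:irr}, requiring $\bN$ to be regular changes the left side of \eqref{eq:abel} by $O(n^{-\gamma})$. By \eqref{eq:tail}, so does replacing the numerators by $P\{N_k\le m\}$. The terms with $m>n^\gamma/\sqrt L$ contribute $O(\sqrt L\,n^{-\gamma})$.

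Now let $L^8\le m\le n^\gamma/\sqrt L$. Outside an event of probability $2e^{-2L^2}$ we have $|Y_k(m)-p_km|\le L\sqrt m$, and then for all $t$
\[
\{S_k[t]<p_km-L\sqrt m\}\subset\{N_k[t]\le m\}\subset\{S_k[t]\le p_km+L\sqrt m\}.
\]
For integers $j$, $P\{S_k[t]<j\}=je^{-p_kt}+O(j^2e^{-2p_kt})$. Hence \eqref{eq:mu} and \eqref{eq:dual} give
\[
P\{N_k\le m\}=p_km\,Ee^{-p_k\sigma_{k,n-m}}+o(mn^{-\gamma}).
\]
The difference $\sigma_k-\sigma_{k,n-m}$ is a sum of $m=o(n)$ waiting times, whose rates are at least $cn$ outside an event of probability $e^{-cn}$. It therefore tends to zero in probability. By Cauchy--Schwarz and \eqref{eq:mu}, the last expectation is $\mu_k+o(n^{-\gamma})$. Since $\sum(m+1)^{-1}\sim\gamma L$ over the present range, \eqref{eq:abel} equals $\gamma Lp_k\mu_k+o(Ln^{-\gamma})$. Finally, $\sum_k\mu_k\asymp n^{-\gamma}$. \hfill$\square$

\medskip
If $a>1$, the right side of \eqref{eq:irr} is $o(n^{-\gamma})$. Part (i) of the theorem now follows from \eqref{eq:rho} and Lemma \ref{lem:rho}.

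\subsection{Starved Treatments}

From here on $a\le1$ and $\lambda=(\log L)^2$. An event or a term is called \emph{negligible} if its probability or size is $O(n^{-a\gamma}L^{-h})$ for every $h$. Up to a negligible event, $\bN$ is irregular exactly when some $N_k<L^8$. Take $k=1$ and write
\[
\sigma=\sigma_1,\qquad d=ap_1q_1\sigma,\qquad M=S_1[\sigma]-p_1N_1[\sigma]+d .
\]

\paragraph{Reduction to a good event.}
Outside an event of probability $e^{-cn}$, the first $n$ subjects have at least $cn$ successes. The other treatments are drawn $N_1$ times during $(\tau,\sigma]$. Given $N_1<L^8$ and at least $cn$ successes, treatment 1 is thus drawn in this interval with probability at most $CL^{16}/n$. By \eqref{eq:tail}, outside a negligible event, $N_1<L^8$ implies
\begin{equation}\label{eq:same}
(S_1,N_1)=(S_1[\sigma],N_1[\sigma]).
\end{equation}
Also $P\{S_1[\sigma]=0\}=\mu_1$ and $P\{S_1=0,N_1\ge L^8\}\le q_1^{L^8}$. So $P\{S_1=0\}-\mu_1$ is negligible. The same holds for every treatment, whence
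\begin{equation}\label{eq:epsmu}
\varepsilon\sim\sum_k\mu_k\asymp n^{-a\gamma}.
\end{equation}

Let $\mathcal G$ be the event, determined by the other treatments, that $|\sigma-\gamma_1L/p_1|\le\lambda$ and that for all $i\ne1$
\[
|Y_i(m)-p_im|\le\sqrt{\lambda m}\quad(1\le m\le n),\qquad
e^{-\lambda}\le S_i[t]e^{-p_it}\le\lambda\quad(t\in I).
\]
Then $P(\mathcal G^c)\le CLe^{-c\lambda}=O(L^{-h})$. For the first requirement this is Lemma \ref{lem:clock}. For the second, apply the maximal form of Hoeffding's inequality on $O(L)$ dyadic blocks. For the third, apply Lemma \ref{lem:yule}(a) at $O(L)$ integer times and use the monotonicity of $S_i[t]$. By Cauchy--Schwarz and \eqref{eq:mu},
\begin{equation}\label{eq:Gc}
E[e^{-ap_1\sigma};\,\mathcal G^c]=O(\mu_1L^{-h}).
\end{equation}

Condition on the other processes, with $\mathcal G$ holding, and on $S_1[\sigma]=j<L^8$. By Lemma \ref{lem:yule}(b), $M$ is distributed as
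\[
-p_1(\Pi-aq_1\sigma)-p_1\sum_{i\le j}(\xi_i-1/p_1).
\]
It has mean $o(1)$ and variance $q_1(j+ap_1^2\sigma)+o(1)$. The $\xi_i$ have uniformly exponential tails. Hence the fourth moment of $M$ is $O\{(j+L)^2\}$, and Bernstein's inequality shows that $M^2>\lambda(j+L)$ has conditional probability at most $Ce^{-c\lambda}$. Under this conditioning, therefore,
\begin{equation}\label{eq:M2}
E\big[M^2;\,M^2\le\lambda(j+L)\big]\sim q_1(j+ap_1^2\sigma).
\end{equation}

Let $\Omega_1$ be the event that $N_1<L^8$, that \eqref{eq:same} and $\mathcal G$ hold, and that $M^2\le\lambda(S_1+L)$. Given the other processes, $S_1[\sigma]<L^8$ has probability at most $CL^8e^{-ap_1\sigma}$. So the preceding bounds show that $\{N_1<L^8\}\setminus\Omega_1$ is negligible. On $\Omega_1$,
\begin{equation}\label{eq:N1}
d\sim a\gamma_1q_1L,\qquad p_1N_1=S_1+d-M\sim S_1+d .
\end{equation}
For $i\ne1$ we have $0\le S_i[\sigma]-S_i\le L^8$ on $\Omega_1$, so $\mathcal G$ gives
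\begin{equation}\label{eq:others}
N_i\ge n^c,\qquad|S_i-p_iN_i|\le\sqrt{\lambda N_i},\qquad
w_i:=p_iN_ie^{-p_i\sigma}\in[e^{-\lambda}/2,\,2\lambda].
\end{equation}
In particular the analogous events $\Omega_1,\dots,\Omega_K$ are disjoint. Since $n/K\le N_J\le n$, taking $i=J$ shows that $\hat t=\sigma+O(\lambda)$. By \eqref{eq:others} and \eqref{eq:close}, the coordinates $i\ne1$ of $\hp$ and $\cp$ contribute negligibly to the risks on $\Omega_1$.

\paragraph{Two expectations.}
Up to negligible terms,
\begin{align}
E\Big[\frac{d^2}{(S_1+d)^2};\,\Omega_1\Big]&=\{1+o(1)\}\,\Gamma(2-a)(a\gamma_1q_1L)^a\mu_1,\label{eq:T1}\\
E\Big[\frac{M^2}{(S_1+ap_1^2\sigma)^2};\,\Omega_1\Big]&=
\begin{cases}\{1+o(1)\}\,\Gamma(1-a)\,q_1(a\gamma_1p_1L)^{a-1}\mu_1,&a<1,\\ O(\mu_1\log L),&a=1.\end{cases}\label{eq:T2}
\end{align}
To see this, sum over the value $j$ of $S_1$. The event $\Omega_1\cap\{S_1=j\}$ is contained in
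\[
F_j=\mathcal G\cap\{S_1[\sigma]=j,\ M^2\le\lambda(j+L)\}.
\]
For $j\le L^7$, $F_j$ forces $N_1\le N_1[\sigma]<L^8$, so the two events differ negligibly. By Lemma \ref{lem:yule}(a) and \eqref{eq:Gc}, $P(F_j)\sim\kappa_j\mu_1$ uniformly for $j<L^8$. Now use \eqref{eq:M2} and the beta integrals, as $x\to\infty$,
\[
\sum_j\frac{\kappa_jx^2}{(j+x)^2}\sim\Gamma(2-a)x^a,\qquad
\sum_j\frac{\kappa_j}{j+x}\sim\Gamma(1-a)x^{a-1}\quad(a<1).
\]
For $x\asymp L$ the terms with $j>L^7$ are of lower order in both sums. For $a=1$ the second sum, restricted to $j<L^8$, is $O(\log L)$. This proves \eqref{eq:T1} and \eqref{eq:T2}.

\paragraph{The UMLE.}
By \eqref{eq:N1}, on $\Omega_1$,
\[
\hat p_1-p_1=\frac{M-d}{N_1}=\{1+o(1)\}\,p_1\frac{M-d}{S_1+d}.
\]
The denominators in \eqref{eq:T1} and \eqref{eq:T2} are of the same order, and \eqref{eq:T2} is $o(L^a\mu_1)$. By the triangle inequality in mean square, up to a negligible term,
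\begin{equation}\label{eq:hatstarved}
E[\|\hp-\bp\|^2;\,\Omega_1]=\{1+o(1)\}\,\Gamma(2-a)\,p_1^2(a\gamma_1q_1L)^a\mu_1 .
\end{equation}

\paragraph{The closed-form estimate.}
Let $\phi(x)=S_1\log x+(N_1-S_1)\log(1-x)+a\hat tx$. On $\Omega_1$,
\[
\phi'(p_1)=\frac{M+O(\lambda)}{p_1q_1},\qquad-\phi''(p_1)\sim\frac{S_1+ap_1^2\sigma}{p_1^2q_1}.
\]
Since $\phi''\le-N_1$ everywhere, $|\check p_1-p_1|\le|\phi'(p_1)|/N_1=o(1)$. The mean value theorem then gives
\[
\check p_1-p_1=\{1+o(1)\}\,p_1\frac{M+O(\lambda)}{S_1+ap_1^2\sigma}.
\]
The $O(\lambda)$ term contributes $O(\lambda^2L^{a-2}\mu_1)$ in mean square. By \eqref{eq:T2}, up to a negligible term,
\begin{equation}\label{eq:checkstarved}
E[\|\cp-\bp\|^2;\,\Omega_1]=
\begin{cases}\{1+o(1)\}\,\Gamma(1-a)\,p_1^2q_1(a\gamma_1p_1L)^{a-1}\mu_1,&a<1,\\ O(\mu_1\log L),&a=1.\end{cases}
\end{equation}

\paragraph{The CMLE.}
Fix an outcome in $\Omega_1$ with $S_1\ge L^{2/3}$. Write $\bn$ for its sample sizes and treat $S_1$, $M$, $\sigma$ and the $w_i$ as numbers. We show that $\tp$ lies in
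\[
\mathcal E=\Big\{\bp':\sum_kn_k(p_k'-p_k)^2\le\lambda^2\Big\}.
\]
This requires an upper bound on $f$ at $\bp$ and a lower bound on $\mathcal E$. Put $\nu=n/\prod_{i\ne1}n_i$.

For the upper bound use \eqref{eq:occ}. The total rate is at most $Ka+n$, and $P\{N_1[t]=n_1\}\le CL^8e^{-ap_1t}$. Apply Lemma \ref{lem:llt} to the other treatments and bound $g$ by a constant for $i>2$. This gives
\[
f(\bp;\bn)\le CL^8\nu\int_{-\infty}^\infty e^{-ap_1t}g\big(w_2e^{-p_2(t-\sigma)}\big)\,dt+O(n^{-A}).
\]
Taking the argument of $g$ as the variable of integration shows that the integral is at most $Cw_2^{-ap_1/p_2}e^{-ap_1\sigma}$. Also $\nu e^{-ap_1\sigma}\ge n^{-A}$. Hence, by \eqref{eq:others},
\begin{equation}\label{eq:fup}
f(\bp;\bn)\le\nu\exp(-ap_1\sigma+C\lambda).
\end{equation}

For the lower bound let $\bp'\in\mathcal E$ and $t\in[\sigma,\sigma+1]\subset I$. By \eqref{eq:N1}, $|p_1'-p_1|\le C\lambda/\sqrt L$. Since $S_1\ge L^{2/3}$ and $M=o(S_1)$,
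\[
n_1-aq_1't=(S_1-M)/p_1+O(\lambda\sqrt L)>0 .
\]
Thus $P\{\Pi\le n_1\}\ge c$ in Lemma \ref{lem:yule}(b), applied with $p_1'$. By coupling with geometric increments, $(V_j)$ visits $n_1$ with probability at least $p_1'P\{\Pi\le n_1\}-n_1e^{-p_1't}\ge c$. The visit occurs at an index $j\le n_1<L^8$, so
\[
P_{\bp'}\{N_1[t]=n_1\}\ge c\min_{j<L^8}P_{\bp'}\{S_1[t]=j\}\ge cL^{-8}e^{-ap_1'\sigma}.
\]
For $i\ne1$ we have $|p_i'-p_i|\le\lambda n^{-c}$. Hence $p_i'n_ie^{-p_i't}\asymp w_i$, and $g$ is at least $e^{-C\lambda}$ at this point. Keep only $t\in[\sigma,\sigma+1]$ and the term $k=J$ in \eqref{eq:occ}. Lemma \ref{lem:llt} and $n_J\ge n/K$ give
\begin{equation}\label{eq:flow}
f(\bp';\bn)\ge\nu\exp(-ap_1'\sigma-C\lambda).
\end{equation}

Let $\psi(\bp')=\ell(\bp')+a\sigma p_1'$. By \eqref{eq:fup} and \eqref{eq:flow}, on $\mathcal E$,
\[
\ell_c(\bp')-\ell_c(\bp)\le\psi(\bp')-\psi(\bp)+C\lambda .
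\]
The partial derivatives of $\psi$ at $\bp$ are $M/(p_1q_1)$ and $(S_i-p_in_i)/(p_iq_i)$, $i\ne1$. The $k$th is at most $C\sqrt{\lambda n_k}$ in absolute value. The Hessian of $\psi$ is diagonal with entries at most $-n_k$. On the boundary of $\mathcal E$, therefore,
\[
\ell_c(\bp')-\ell_c(\bp)\le C\lambda^{3/2}-\lambda^2/2+C\lambda<0 .
\]
Concavity in the logits gives $\tp\in\mathcal E$, so $\|\tp-\bp\|^2\le\lambda^2/N_1\le C\lambda^2/(S_1+L)$. When $S_1<L^{2/3}$ use the bound $\|\tp-\bp\|^2\le K$. Then
\begin{equation}\label{eq:tildestarved}
E[\|\tp-\bp\|^2;\,\Omega_1]\le C\mu_1\Big(\sum_{j<L^{2/3}}\kappa_j+\lambda^2\sum_{j<L^8}\frac{\kappa_j}{j+L}\Big)\le CL^{2a/3}\mu_1 .
\end{equation}

\subsection{Completion of the Proof}

Each risk is the sum of \eqref{eq:rho}, the contributions of $\Omega_1,\dots,\Omega_K$, and a negligible term. We have $\mu_k\asymp n^{-a\gamma_k}$ and $\gamma_k-\gamma\ge p_k-p_-\ge0$. Hence treatments for which $(p_k,\gamma_k)$ is not close to $(p_-,\gamma)$ carry a vanishing share of $\sum\mu_k$. By \eqref{eq:epsmu}, for any positive continuous $\chi$,
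\[
\sum_k\chi(p_k,\gamma_k)\mu_k\sim\chi(p_-,\gamma)\,\varepsilon
\]
uniformly in $\bp$.

If $a=1$, Lemma \ref{lem:rho} gives $\rho\sim\gamma p_-^2q_-L\varepsilon$. The sum of \eqref{eq:hatstarved} over the treatments is asymptotic to the same quantity, while the sums of \eqref{eq:checkstarved} and \eqref{eq:tildestarved} are $o(L\varepsilon)$. This proves (ii). If $a<1$, then $\rho=o(L^{a-1}\varepsilon)$, and the same three sums give (iii).

To prove \eqref{eq:eps}, fix $\bp$. The martingales $e^{-p_it}(a+S_i[t])$ converge almost surely. By Lemma \ref{lem:yule}(a) their limits are independent gamma variables of shape $a$, and $N_i[t]/S_i[t]\to1/p_i$. If $p_k=p_-$, it follows that $np_+e^{-p_+\sigma_k}$ converges to a gamma variable of shape $ar_+$. Its moment of order $a\gamma$ converges too, by \eqref{eq:mu}. That moment is $(np_+)^{a\gamma}\mu_k$. The remaining treatments have $\gamma_k>\gamma$. \hfill$\square$

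\paragraph{The complements.}
By Lemma \ref{lem:reg}(b) for regular $\bN$, and by Cauchy--Schwarz and \eqref{eq:irr} otherwise, $\|E\hp-\bp\|^2=o\{R_{\bp}(\hp)\}$. Also $\mathrm{Tr}\,E\{\mathrm{Var}[\tp\mid\bN]\}$ lies between $\{1-o(1)\}\rho$ and $R_{\bp}(\tp)$, by Lemma \ref{lem:reg}(b,c). This gives the limits of the relative variance.

For $K=2$, the mean product of the two errors on regular $\bN$ is $o(\rho)$ for both estimates, again by Lemma \ref{lem:reg}. For the UMLE it is negligible on $\Omega_k$, by \eqref{eq:others}. For the CMLE the squared error of the difference on irregular $\bN$ is at most $2\|\tp-\bp\|^2$, which was bounded above. This gives \eqref{eq:ratio} for the treatment difference.

Finally, a posterior mean under a fixed beta prior is within $C/(N_k+1)$ of $\hat p_k$. For $a\le1$, \eqref{eq:tail} gives $E(N_k+1)^{-2}=O(n^{-a\gamma})=o\{R_{\bp}(\hp)\}$.

\section{Proof of Theorem \ref{thm:minimax}}

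The choice $\bd=\tp$ gives the upper bound. For the lower bound, sufficiency and convexity allow us to assume that $\bd$ is a function of $(\bS,\bN)$. The van Trees argument is applied separately to each value of $\bN$.

Let $\pi$ be the product of squared-cosine densities on $Q_n(\bp)$, vanishing on the boundary. Its Fisher information in each coordinate is $O(L^6)$. Fix $\bn$ regular for $\bp$ and put
\[
\omega(\bs,\bp')=\pi(\bp')P_{\bp'}\{\bS=\bs,\bN=\bn\}.
\]
Write $\int$ for summation over $\bs$ and integration over $\bp'$, and $\partial_k$ for $\partial/\partial p_k'$. Lemma \ref{lem:reg}(a) gives $\int\omega\sim f(\bp;\bn)$. Moreover
\[
\partial_k\log\omega=\partial_k\log\pi+\frac{s_k-n_kp_k'}{p_k'q_k'} .
\]
Since $L^6=o(n_k)$, Lemma \ref{lem:reg}(a,b) gives $\int(\partial_k\log\omega)^2\omega\sim f(\bp;\bn)\,n_k/(p_kq_k)$. Integration by parts shows that $\int(\delta_k-p_k')\,\partial_k\omega=\int\omega$. By Cauchy--Schwarz,
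\[
\int(\delta_k-p_k')^2\omega\ge\{1-o(1)\}\,f(\bp;\bn)\,\frac{p_kq_k}{n_k}.
\]
Summing over $k$ and over regular $\bn$ shows that the $\pi$-average of $R_{\bp'}(\bd)$ is at least $\{1-o(1)\}\rho(\bp)$, uniformly in $\bd$.

It remains to show that $R_{\bp'}(\tp)\le\{1+o(1)\}\rho(\bp)$ on $Q_n(\bp)$. For $a\ge1$, Appendix \ref{app:main} gives $R_{\bp'}(\tp)\sim\rho(\bp')$. If $\bn$ is regular for $\bp'$, then $f(\bp';\bn)\sim f(\bp;\bn)$, by Lemma \ref{lem:reg}(a) with the two parameters exchanged. Those $\bn$ that are regular for $\bp'$ but not for $\bp$ have total $P_{\bp}$-probability $O(n^{-2})$. Thus $\rho(\bp')\le\{1+o(1)\}\rho(\bp)+O(n^{-2})$. The last term is absorbed because $\rho(\bp)\ge c/n$. \hfill$\square$

\section{Proof of Theorem \ref{thm:general}}

Constants now depend only on $B$. The middle inequality is immediate.

\paragraph{Upper bound.}
Fix a design in $\mathcal D_n(b)$ and let $\bm z$ be the center of $B$. Give the $p_k$ independent beta$\{\Lambda z_k,\Lambda(1-z_k)\}$ priors. The prior mass outside $B$ is at most $Ce^{-c\Lambda}$. Choose $\Lambda=C_1L$ with $C_1$ large enough that this is at most $n^{-3}$. In this paragraph expectations include the prior.

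By \eqref{eq:lik}, the posterior mean of $p_k$ is $\bar p_k=(S_k+\Lambda z_k)/(N_k+\Lambda)$. The posterior variance is $E[p_kq_k\mid\bS,\bN]/(N_k+\Lambda)$. With $W=\sum_kE(N_k+\Lambda)^{-1}\ge c/n$, the Bayes risk therefore satisfies
\[
r=\sum_kE\frac{p_kq_k}{N_k+\Lambda}\ge cW .
\]
Also $|\hat p_k-\bar p_k|\le\Lambda/(N_k+\Lambda)$, even when $N_k=0$. Hence
\[
E\|\hp-\bp\|^2=r+E\|\hp-\bar{\bp}\|^2
\le r+\frac{\Lambda^2}{b+\Lambda}W+2Kn^{-2}
\le r\Big(1+\frac{CL^2}{b+L}\Big).
\]
If $R_{\bp}(\hp)\ge G\,R_{\bp}(\bd)$ throughout $B$, the left side is at least $G(r-Kn^{-3})\ge Gr(1-Cn^{-2})$. The upper bound follows.

\paragraph{Lower bound.}
Put $m=\lceil b+L\rceil$ and $\theta=L/(4m)\le1/4$. Give treatment 1 to the first $m$ subjects, and let $Y$ be their number of successes. With probability $e^{-\theta Y}/2$, drop treatment 1 and divide the remaining subjects as evenly as possible among the others. Otherwise complete the trial so that all $K$ sample sizes are as equal as possible. Each division is fixed in advance. This design is in $\mathcal D_n(b)$, and $\bN$ records exactly whether the drop occurred. The drop has probability $\varpi\in[n^{-1/4}/2,\,1/2]$.

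If there is no drop, then $1/2\le f(\bp';\bN)\le1$ for all $\bp'$. Hence $\ell(\tp)\ge\ell(\hp)-\log2$, and \eqref{eq:pinsker} gives $\|\tp-\hp\|^2\le C/n$. This event contributes $O(1/n)$ to both risks.

Given a drop, the $S_k$ are independent binomial variables. For $k\ne1$ the success probability is $p_k$ and $\tilde p_k=\hat p_k$, so these coordinates also contribute $O(1/n)$. For $k=1$ the success probability is $p^*$, where $\operatorname{logit}p^*=\operatorname{logit}p_1-\theta$. Thus $\tilde p_1=T(S_1/m)$ with
\[
T(x)=\frac{xe^\theta}{1-x+xe^\theta},\qquad T(p^*)=p_1,\qquad 0<T'\le e^\theta .
\]
Given a drop, $\hat p_1$ has mean squared error $(p_1-p^*)^2+p^*(1-p^*)/m$, and that of $\tilde p_1$ is at most $e^{2\theta}p^*(1-p^*)/m$. Since $p_1-p^*\ge c\theta$ on $B$,
\[
R_{\bp}(\hp)-R_{\bp}(\tp)\ge\varpi\Big(c\theta^2-\frac{C\theta}{m}\Big)-\frac Cn,\qquad
R_{\bp}(\tp)\le\frac{C\varpi}{m}+\frac Cn .
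\]
Here $\theta/m=4\theta^2/L=o(\theta^2)$. Because $m\le2n^{1/4}$, both $\varpi\theta^2$ and $\varpi/m$ are of larger order than $1/n$. Therefore, throughout $B$,
\[
\frac{R_{\bp}(\hp)}{R_{\bp}(\tp)}-1\ge c\,\theta^2m\ge\frac{c'L^2}{b+L}.
\]
This proves the lower bound. \hfill$\square$

\end{document}
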